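# A SQUARE LAW FOR ANALYTICAL NON-REPLACEMENT FUNCTION SPACE SAMPLING WITH A FIXED PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization (BO) chooses each evaluation of a black-box objective by optimizing an acquisition function. The analytical form of Non-Replacement Function Space Sampling (NRFSA) uses the expected improvement conditional on an improvement occurring. We determine how fast this rule can converge for a fixed zero-mean Gaussian process prior on $[0,1]^d$, noise-free evaluations, exact acquisition maximization, and objectives in the reproducing kernel Hilbert space (RKHS).

Suppose the objective has a unique, interior, nondegenerate minimizer. For Matérn smoothness $\nu>2$, the simple regret is $O(n^{-2\nu/d})$, the square of the minimax rate. A matching lower bound holds just before every sufficiently late improvement, so no such objective has a faster rate unless its minimizer is queried exactly. For the RBF kernel, the same square law holds on the logarithmic scale. With the same exception, these objectives all violate the previously claimed bound of regret by the posterior variance at the minimizer.

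For all Matérn kernels, we also find the exact rate at a unique minimum of any polynomial growth order. Finally, their worst-case regret on the RKHS ball of radius $B\ge1$ is eventually of order $B^2n^{-\nu/d}$, a factor $B$ above minimax.

## 1 INTRODUCTION

Bayesian optimization searches for the minimizer of an expensive function with the help of a Gaussian process (GP) surrogate. Expected Improvement (EI; Jones et al., 1998) and Probability of Improvement (PI; Kushner, 1964) are its classical acquisition functions. Anonymous (2027), which we call the source paper, proposes Non-Replacement Function Space Sampling. This method discards surrogate functions that cannot beat the best observation. Its analytical form, NRFSA, amounts to maximizing the ratio EI/PI.

The source paper makes two theoretical claims about NRFSA for RKHS objectives: 1) the simple regret $r_n$ tends to zero; and 2) $r_n=O(\sigma_n^2(x^*))$, where $\sigma_n^2(x^*)$ is the posterior variance at the minimizer. The second claim, its Lemma 4, is unusual, because standard noise-free bounds involve a standard deviation and not a variance.

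We ask whether the square is real, and whether NRFSA can do better on some objective. Both answers come from the slow decay of the truncated Gaussian mean. A clearly suboptimal point with optimality gap $\Delta$ and posterior standard deviation $\sigma$ receives a score of about $\sigma^2/\Delta$, whereas its EI is exponentially small. A point that improves on the incumbent receives a score of order at most $r_n$, provided the kernel is smooth and the minimum is nondegenerate. NRFSA therefore refines the incumbent until the regret reaches the scale of the posterior *variance elsewhere in the domain*, and then waits for that variance to fall.

Our results make this precise.

- For smooth kernels and nondegenerate minima, every late improvement starts from a regret of at least $c\max_x\sigma_n^2(x)$. Moreover $r_n/\sigma_n^2(x^*)\to\infty$ unless $x^*$ is queried exactly (Theorem 1).
- We give matching upper and lower rates for each individual objective of a given growth order under Matérn kernels (Theorem 2). We also give the exact exponent at nondegenerate minima under the RBF kernel (Theorem 3).
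- Under Matérn kernels, the worst-case regret is asymptotically quadratic in the RKHS norm (Theorem 4).

Section 2 gives the setting and earlier work. Section 3 states the theorems and supporting lemmas, Section 4 discusses particular cases, and Section 5 concludes. All proofs are in Appendix A.

## 2 BACKGROUND

Let $\mathcal X=[0,1]^d$. Fix a continuous, strictly positive definite kernel $k$ with $k(x,x)=1$ and RKHS $\mathcal H$, and write $k_x=k(x,\cdot)$. We minimize $f\in\mathcal H$ from exact evaluations, and put $\Delta=f-\min f$.

For a finite set $Z$, let $P_Z$ be the orthogonal projection onto $\operatorname{span}\{k_z:z\in Z\}$. The posterior standard deviation is

$$\sigma_Z(x)=\|(I-P_Z)k_x\|=\max\{g(x):\|g\|\le1,\ g|_Z=0\}.\tag{1}$$

A subscript $n$ refers to $Z=\{x_1,\dots,x_n\}$. The posterior mean is $\mu_n=P_nf$. The sequence $\beta_n=\|f-\mu_n\|$ is nonincreasing, and $|f-\mu_n|\le\beta_n\sigma_n$. Let $\hat x_n$ be a best observed point, and set

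$$r_n=\Delta(\hat x_n),\qquad u_n(x)=f(\hat x_n)-\mu_n(x).$$

For $W\sim\mathcal N(u,s^2)$, define

$$S(u,s)=\mathbb E[W\mid W>0]=u+s\frac{\varphi(u/s)}{\Phi(u/s)},\qquad S(u,0)=u_+ .$$

After $n_0\ge1$ distinct initial points, NRFSA selects

$$x_{n+1}\in\arg\max_{x\in\mathcal X}a_n(x),\qquad a_n(x)=S(u_n(x),\sigma_n(x)).\tag{2}$$

This is the rule in equation (17) of the source paper, since $a_n=f(\hat x_n)-\alpha_n^{\rm NRFS}$. Ties are arbitrary unless stated otherwise. Write $\epsilon_n=\max_xa_n(x)$. Observed points have score zero and all other points have positive score, so no query is repeated.

We use three terms.

- A time $n\ge n_0$ is a *record* if $r_{n+1}<r_n$.
- The objective has *growth order* $q>0$ if $\Delta(x)\asymp|x-x^*|^q$ on $\mathcal X$ for some $x^*\in\mathcal X$.
- A $C^2$ objective is *regular* if its minimizer $x^*$ is unique and interior and $\nabla^2f(x^*)$ is positive definite. It then has growth order 2.

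Constants $c,C>0$ never depend on $n$. They may depend on $f$ unless stated otherwise.

**Related work.** Bull (2011) showed that the minimax simple regret on the Matérn ball of radius $B$ is of order $Bn^{-\nu/d}$. Iwazaki (2025) obtained this exponent for GP-UCB up to logarithms, and Vazquez & Petit (2026) proved the rate $n^{-\nu/d}$ for fixed-prior EI. Wang et al. (2026) proved $O(n^{-\nu/d}\sqrt{\log n})$ for Thompson sampling, with a matching worst-case lower bound for $d=1$, $\nu=5/2$. These results concern the worst objective in a ball. They do not determine the rate on a given objective.

Faster upper bounds under assumptions on the shape of the minimum are known for a one-dimensional P-algorithm (Calvin & Žilinskas, 2000) and for GP branch and bound (de Freitas et al., 2012). Liu (2026) balances gap against posterior width to count the visits of EI near an optimum, and obtains linear cumulative regret. Our counting uses a related balance. Integrals of inverse gaps also describe the cost of certified Lipschitz optimization (Bachoc et al., 2021; Zhao, 2026). We know of no earlier matching upper and lower simple regret rates for a GP acquisition rule that hold objective by objective in every dimension.

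Two of our tools are classical. The quadratic inequalities in Lemma 1 are the Mills ratio bounds of Birnbaum (1942) and Sampford (1953). Comparing greedy selection with an approximating subspace through a determinant is the method of DeVore et al. (2013), used for kernels by Wenzel et al. (2023).

## 3 CONVERGENCE LIMITS OF NRFSA

### 3.1 A lower bound for every smooth kernel

Call $k$ *smooth* if $x\mapsto k_x$ is a $C^2$ map into $\mathcal H$. A stationary kernel whose spectral measure has a finite fourth moment is smooth. This includes the RBF kernel and Matérn kernels with $\nu>2$.

**Theorem 1.** *Let $k$ be smooth and let $f\in\mathcal H$ be regular. At every sufficiently large record $n$,*

$$\frac{\epsilon_n}{9}\le r_n\le\frac{9\epsilon_n}{4},\qquad r_n\ge\frac{\max_x\sigma_n^2(x)}{46\max_x\Delta(x)}.$$

*If $x^*$ is never queried, there are infinitely many records, and $r_n/\sigma_n^2(x^*)\to\infty$ along the whole sequence.*

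The last statement contradicts Lemma 4 of the source paper. Proposition 1 below shows that its hypothesis typically holds.

### 3.2 Exact convergence rates

**Theorem 2.** *Let $k$ be Matérn with smoothness $\nu>0$, and let $f\in\mathcal H$ have growth order $q$. Define*

$$\psi_n=\begin{cases}n^{-2\nu/d},&q\le\nu,\\ n^{-2q/d},&\nu<q<2\nu,\\ (n/\log n)^{-2q/d},&q=2\nu,\\ n^{-q^2/(d(q-\nu))},&q>2\nu.\end{cases}$$

*Then $r_n\le C\psi_n$ for all large $n$, and $r_n\ge c\psi_n$ at every sufficiently large record.*

*If $\nu>2$, $f$ is regular and $x^*$ is never queried, then*

$$\limsup_{n\to\infty}n^{2\nu/d}r_n\asymp\Big(\int_{\mathcal X}\Delta(x)^{-d/(2\nu)}dx\Big)^{2\nu/d},\tag{3}$$

*with implied constants depending only on $k$ and $d$.*

Every design has $\max_x\sigma_n(x)\ge cn^{-\nu/d}$ by Lemma 4(i) below. Theorem 2 therefore supplies a valid replacement for the source paper's bound, for Matérn kernels and objectives with a growth order:

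$$r_n=O\big(\max_x\sigma_n^2(x)\big).$$

For $\nu>2$, Theorem 1 shows that this power of $\sigma_n$ cannot be raised.

**Theorem 3.** *Let $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$, let $f\in\mathcal H$ be regular, and put*

$$L_n=d^{-1}(d!\,n)^{1/d}\log n.$$

*Then $r_n\le e^{-(1-o(1))L_n}$ as $n\to\infty$. Along the records, $r_n=e^{-(1+o(1))L_n}$.*

For comparison, the deterministic minimax regret on the unit RBF ball is $e^{-(1/2+o(1))L_n}$ (Appendix A.3.3). So the rate is again squared.

### 3.3 Dependence on the norm

NRFSA has no explicit exploration parameter. The next theorem measures what this costs when the objective is larger than the prior amplitude, which we have normalized to one.

**Theorem 4.** *Fix a Matérn kernel, an initial design and a deterministic tie-breaking rule. There are $c,C>0$, depending only on $k$ and $d$, such that for every $B\ge1$ and all sufficiently large $n$ (depending on $B$),*

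$$cB^2n^{-\nu/d}\le\sup_{\|f\|\le B}r_n\le CB^2n^{-\nu/d}.$$

### 3.4 Theoretical analysis

The theorems rest on four lemmas. The first three hold for every kernel allowed in Section 2.

**Lemma 1.** *The function $S$ is continuous on $\mathbb R\times[0,\infty)$ and positively homogeneous. It is nondecreasing and 1-Lipschitz in $u$, and*

$$u_+\le S\le u_++s,\qquad S(S-u)\le s^2\le S(2S-u).\tag{4}$$

Define

$$w_\eta(x)=\sqrt{\eta(\eta+\Delta(x))},\qquad \zeta_n=\sqrt{\beta_n^2-\beta_{n+1}^2}.$$

Call $n$ a *jump* if $r_n-r_{n+1}>\epsilon_n/2$.

**Lemma 2.** *For all $n\ge n_0$,*

$$r_n\le(2+\beta_n^2/4)\epsilon_n,\qquad \epsilon_n\le r_n-r_{n+1}+(1+\zeta_n)\sigma_n(x_{n+1}).\tag{5}$$

*Moreover $\epsilon_n\to0$, and $P_n\to I$ strongly. Choose $n_1\ge n_0$ so that $\beta_n\le1$ and $\epsilon_n\le2$ for all $n\ge n_1$. If $\|f\|\le1/2$, one can take $n_1=n_0$. For $n\ge n_1$:*

*(i) $\sigma_n\le\sqrt5\,w_{\epsilon_n}$ on $\mathcal X$;*

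*(ii) unless $n$ is a jump, $\sigma_n(x_{n+1})\ge w_{\epsilon_n}(x_{n+1})/7$;*

*(iii) $\epsilon_m\le245\,\epsilon_n$ for all $m\ge n$.*

Apart from jumps, NRFSA thus maximizes $\sigma_n/w_{\epsilon_n}$ up to an absolute factor. Lemma 2 also confirms the source paper's first claim, $r_n\to0$, in our setting.

For $A\subset\mathcal X$, let $N(A,\eta)$ be the least size of a nonempty set $Z\subset\mathcal X$ with $\sigma_Z\le w_\eta$ on $A$.

**Lemma 3.** *Let $n\ge n_1$ and $\eta_j=2^j\epsilon_n/250$. Then $N(\mathcal X,5\epsilon_n)\le n$, and for every $A\subset\mathcal X$,*

$$\#\{i\le n:x_i\in A\}\le n_1+10\sum_{j\ge0:\ \eta_j<2}N(A,10^{-6}\eta_j).$$

This compares NRFSA with the best designs chosen with full knowledge of $f$. The last lemma collects standard estimates for such designs.

**Lemma 4.** *Let $k$ be Matérn, let $Q\subset\mathcal X$ be a closed axis-parallel cube of side $\rho$, and put $\gamma=\min(\nu,1)/2$. With constants depending only on $k$ and $d$:*

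*(i) $\sigma_Z(x)\ge c\operatorname{dist}(x,Z)^\nu$. If $Z$ has $M$ points in the interior of $Q$, then $\max_Q\sigma_Z\ge c\rho^\nu(M+1)^{-\nu/d}$.*

*(ii) For every $s>0$, some $Z\subset Q$ with $|Z|\le C(1+\rho^ds^{-d/\nu})$ has $\sigma_Z\le s$ on $Q$.*

*(iii) If $z\in Z\cap Q$ and $x\in Q$, then $\sigma_Z(x)\le C(|x-z|/\rho)^\gamma(\max_Q\sigma_Z+\rho^\nu)$.*

## 4 ILLUSTRATIVE CASES

### 4.1 Quadratic minima

For a regular objective in $\mathcal H$, Theorems 2 and 3 give the following rates.

| Kernel | Minimax rate on the unit ball | NRFSA at late records |
|---|---|---|
| Matérn, $\nu=1/2$ | $n^{-1/(2d)}$ | $n^{-8/(3d)}$ |
| Matérn, $\nu=1$ | $n^{-1/d}$ | $(n/\log n)^{-4/d}$ |
| Matérn, $1<\nu\le2$ | $n^{-\nu/d}$ | $n^{-4/d}$ |
| Matérn, $\nu=5/2$ | $n^{-5/(2d)}$ | $n^{-5/d}$ |
| RBF | $e^{-(1/2+o(1))L_n}$ | $e^{-(1+o(1))L_n}$ |

The rate does not depend on smoothness in the range $1<\nu\le2$. For $\nu>2$, formula (3) shows that the constant depends on the whole landscape. Distant regions with small gaps absorb queries and delay refinement at $x^*$.

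### 4.2 Exact hits are exceptional

The lower bounds are informative when there are infinitely many records. Since $r_n\to0$, this happens exactly when the minimizer is never queried.

**Proposition 1.** *Fix an initial design and a deterministic measurable tie-breaking rule.*

*(a) Let $k$ be RBF, or Matérn with $\nu>2$. Draw $f$ from any Gaussian measure on $\mathcal H$ with injective covariance operator. Then $f$ is regular with positive probability. On that event, $x^*$ is almost surely never queried.*

*(b) Let $k$ be Matérn. If some objective in $\mathcal H$ has growth order $q$ and an interior minimizer, then there is such an objective whose minimizer is never queried.*

## 5 CONCLUSION & FUTURE RESEARCH

On regular RKHS objectives, NRFSA squares the minimax rate for Matérn kernels with $\nu>2$, and does so on the logarithmic scale for the RBF kernel. Short of an exact hit, it can do no better. The variance that limits the regret is the largest one in the domain, and not the one at the minimizer.

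The lower bounds are specific to this rule. They hold at records, and need not hold at every time. We have not treated refitted hyperparameters, noise, or the Monte Carlo and look-ahead variants of the method. It remains open whether refitting the prior amplitude removes the extra factor $B$ in Theorem 4.

## A APPENDIX

### A.1 Standard facts

Let $v_1,\dots,v_M$ be Hilbert space vectors with Gram eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. For every subspace $V$ of dimension at most $m$, Gram–Schmidt orthogonalization and the Eckart–Young theorem give

$$\prod_j\lambda_j=\prod_i\operatorname{dist}\big(v_i,\operatorname{span}\{v_l:l<i\}\big)^2,\qquad \sum_{j>m}\lambda_j\le\sum_i\operatorname{dist}(v_i,V)^2.\tag{6}$$

For a Matérn kernel, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathcal X)$, with an equivalent norm (Bull, 2011). Let $\|g\|\le1$ and let $Q\subset\mathcal X$ be a cube of side $\rho$. The Bramble–Hilbert lemma, including its fractional form (Dupont & Scott, 1980), together with Sobolev embedding and scaling, gives a polynomial $\pi$ of degree less than $\nu+d/2$ with

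$$\|g-\pi\|_{L^\infty(Q)}+\rho^\gamma[g-\pi]_{C^\gamma(Q)}\le C\rho^\nu.\tag{7}$$

Here $[\cdot]_{C^\gamma}$ is the Hölder seminorm, and $C$ depends only on $k$ and $d$.

### A.2 Proof of Lemmas

#### A.2.1 Proof of Lemma 1

Let $s>0$, and let $U$ have the law of $W$ given $W>0$. Homogeneity and $S\ge u_+$ are immediate. Integration by parts gives $\mathbb EU^2=uS+s^2$, so

$$\operatorname{Var}U=s^2-S(S-u)\in[0,s^2].$$

This proves the first quadratic inequality. Differentiating the density gives $\partial_uS=\operatorname{Var}U/s^2\in[0,1]$. Consequently

$$uS+s^2=\mathbb EU^2=2\int_0^\infty\mathbb P(U>t)\,S(u-t,s)\,dt\le2S^2,$$

which is the second quadratic inequality. Finally, $(S-u_+)^2\le S(S-u)\le s^2$. This gives $S\le u_++s$ and continuity at $s=0$, and all assertions extend to $s=0$. ∎

#### A.2.2 Proof of Lemma 2

If $S>0$ and $b\ge0$, then (4) gives

$$u+bs\le u+s^2/S+b^2S/4\le(2+b^2/4)S.$$

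The outer inequality also holds if $S=0$, since then $s=0$ and $u\le0$. At a minimizer, $r_n\le u_n+\beta_n\sigma_n$, which proves the first part of (5).

The coefficient of $f$ on the unit vector $(I-P_n)k_{x_{n+1}}/\sigma_n(x_{n+1})$ is $\pm\zeta_n$. Hence

$$u_n(x_{n+1})=r_n-\Delta(x_{n+1})\pm\zeta_n\sigma_n(x_{n+1}).\tag{8}$$

Since $(r_n-\Delta(x_{n+1}))_+=r_n-r_{n+1}$, the bound $S\le u_++s$ proves the second part of (5).

By compactness, $\sigma_n(x_{n+1})\le\min_{i\le n}\|k_{x_{n+1}}-k_{x_i}\|\to0$. Also $r_n-r_{n+1}\to0$, so $\epsilon_n\to0$.

At every point, $-u_n\le\Delta+\beta_n\sigma_n$. Thus (4) gives $\sigma_n^2\le\epsilon_n(2\epsilon_n+\Delta+\beta_n\sigma_n)$. Using $\beta_n\epsilon_n\sigma_n\le(\sigma_n^2+\beta_n^2\epsilon_n^2)/2$, we obtain

$$\sigma_n^2\le(4+\beta_n^2)\,w_{\epsilon_n}^2.$$

So $\sigma_n\to0$ uniformly. The $k_x$ span a dense subspace, hence $P_n\to I$ strongly and $\beta_n\to0$. This proves that $n_1$ exists and that (i) holds. The claim for $\|f\|\le1/2$ follows from $\beta_n\le\|f\|$ and $\epsilon_n\le2\|f\|+1$.

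For (ii), evaluate all functions at $x_{n+1}$ and write $w=w_{\epsilon_n}$. If $n$ is not a jump, then $D:=\epsilon_n-r_n+\Delta\ge\epsilon_n/2$. By (5), $r_n\le9\epsilon_n/4\le9D/2$, so $\epsilon_n+\Delta\le11D/2$. By (4) and (8), $\sigma_n^2\ge\epsilon_n(D-\sigma_n)$. Since $\epsilon_n\le w$,

$$\sigma_n^2+w\sigma_n\ge2w^2/11.$$

As $1/49+1/7<2/11$, this forces $\sigma_n\ge w/7$.

For (iii), if $m$ is a jump, then $\epsilon_m<2r_m\le2r_n\le9\epsilon_n/2$. Otherwise, at $x_{m+1}$,

$$w_{\epsilon_m}^2\le49\sigma_m^2\le49\sigma_n^2\le245\,w_{\epsilon_n}^2.$$

Now use $w_{t\eta}^2\ge tw_\eta^2$ for $t\ge1$. ∎

#### A.2.3 Proof of Lemma 3

The first assertion follows from Lemma 2(i) and $\sqrt5\,w_\eta\le w_{5\eta}$.

For $n_1\le t<n$, Lemma 2 gives $\eta_0<\epsilon_t\le2$. It therefore suffices to show, for each $\eta>0$, that

$$T=\{t\ge n_1:\ x_{t+1}\in A,\ \eta<\epsilon_t\le2\eta\}$$

has at most $10m$ elements, where $m=N(A,10^{-6}\eta)$.

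Let $t_0=\min T$. Then $r_{t_0}\le9\eta/2$, and each jump in $T$ lowers the regret by more than $\eta/2$. So $T$ contains at most eight jumps.

Suppose $T$ contains $2m$ other times, with queries $z_1,\dots,z_{2m}$ in chronological order. Put

$$v_i=(I-P_{t_0})k_{z_i}/w_\eta(z_i).$$

These vectors have three properties.

- By Lemma 2(i) and $w_{2\eta}\le2w_\eta$, we have $\|v_i\|^2\le20$.
- By Lemma 2(ii), each $v_i$ is at distance at least $1/7$ from the span of its predecessors. Indeed, conditioning on fewer points can only increase the variance.
- If $Z$ attains $N(A,10^{-6}\eta)$, each $v_i$ is within $10^{-3}$ of $(I-P_{t_0})\operatorname{span}\{k_z:z\in Z\}$. This uses $w_{10^{-6}\eta}\le10^{-3}w_\eta$.

The largest $m$ Gram eigenvalues therefore have mean at most $40$. By (6), the smallest $m$ have mean at most $2\cdot10^{-6}$. The arithmetic–geometric mean inequality and (6) give $49^{-2m}\le(8\cdot10^{-5})^m$, which is false. Hence $|T|\le2m+8\le10m$. ∎

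#### A.2.4 Proof of Lemma 4

(i) A fixed smooth bump, rescaled to radius $h\le\sqrt d$ and height $h^\nu$, has bounded $H^{\nu+d/2}$ norm. With (1), this proves the first claim. For the second, divide $Q$ into $(\lfloor M^{1/d}\rfloor+1)^d>M$ equal cubes. One has no point of $Z$ in its interior, and we apply the first claim at its center.

(ii) Fix a finite subset of the unit cube that determines polynomials of degree less than $\nu+d/2$, and scale it to a cube of side $h$. If $\|g\|\le1$ and $g$ vanishes on this set, the polynomial in (7) is $O(h^\nu)$ on the set, and hence on the cube. So $|g|\le Ch^\nu$ on the cube. Divide $Q$ into equal cubes with $Ch^\nu\le s$ and use (1).

(iii) Let $\|g\|\le1$ and $g|_Z=0$. The polynomial in (7) satisfies $\|\pi\|_{L^\infty(Q)}\le\max_Q\sigma_Z+C\rho^\nu$. Equivalence of norms on polynomials gives $\rho^\gamma[\pi]_{C^\gamma(Q)}\le C\|\pi\|_{L^\infty(Q)}$. Hence

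$$\rho^\gamma[g]_{C^\gamma(Q)}\le C\big(\max_Q\sigma_Z+\rho^\nu\big).$$

Since $g(z)=0$, the claim follows from (1). ∎

### A.3 Proof of Theorems

#### A.3.1 Proof of Theorem 1

The upper bound follows from (5). For the lower bound, we compare an improving step with a step twice as long.

The first and second derivatives of $x\mapsto k_x$ form a compact subset of $\mathcal H$. The contractions $I-P_n$ tend to zero strongly, hence uniformly on this set. Let $\delta_n\to0$ be the supremum of $\|(I-P_n)h\|$ over its elements $h$.

At a large record $n$, put $x=x_{n+1}$, $v=x-\hat x_n$, $x'=x+v$ and $\Gamma=\nabla^2f(x^*)$. Both $x$ and $\hat x_n$ have gap at most $r_n$, which tends to zero. So $x'\in\mathcal X$, and Taylor's theorem at $x^*$ gives

$$v^\top\Gamma v\le(8+o(1))r_n.\tag{9}$$

In particular $|v|^2=O(\epsilon_n)$, and

$$\|(I-P_n)(k_{x'}-2k_x+k_{\hat x_n})\|\le C\delta_n|v|^2=o(\epsilon_n).\tag{10}$$

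Pairing the vector in (10) with $f$ shows that the second differences of $\mu_n$ and $f$ at these three points differ by $o(\epsilon_n)$. The second difference of $f$ is $v^\top\Gamma v+o(\epsilon_n)$. Since $(I-P_n)k_{\hat x_n}=0$ and $u_n(\hat x_n)=0$, we obtain

$$\sigma_n(x')=2\sigma_n(x)+o(\epsilon_n),\qquad u_n(x')=2u_n(x)-v^\top\Gamma v+o(\epsilon_n).$$

As $\Delta(x)\le r_n=O(\epsilon_n)$, Lemma 2(i) and (8) show that $\sigma_n(x)$ and $u_n(x)$ are $O(\epsilon_n)$. The function $S$ is homogeneous and uniformly continuous on compact sets, so the error terms change its value by $o(\epsilon_n)$. Using the Lipschitz property in $u$ and $a_n(x)=\epsilon_n$,

$$\begin{aligned}\epsilon_n\ge a_n(x')&=S\big(2u_n(x)-v^\top\Gamma v,\ 2\sigma_n(x)\big)+o(\epsilon_n)\\&\ge2\epsilon_n-v^\top\Gamma v-o(\epsilon_n).\end{aligned}$$

With (9), this gives $r_n\ge(1/8-o(1))\epsilon_n$. The variance bound follows because $\max\sigma_n^2\le5\epsilon_n(\epsilon_n+\max\Delta)$ and $\epsilon_n\to0$.

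If $x^*$ is never queried, then $0<r_n\to0$, so there are infinitely many records. Finally, for every $n$,

$$\sigma_n^2(x^*)=\|(I-P_n)(k_{x^*}-k_{\hat x_n})\|^2\le C\delta_n^2|x^*-\hat x_n|^2\le C\delta_n^2r_n.\qquad∎$$

#### A.3.2 Proof of Theorem 2

Put $p=d/(2\nu)$.

*Step 1: optimal designs.* For $\eta\le1$, let $J=\lfloor q^{-1}\log_2(1/\eta)\rfloor$. Partition $\mathcal X$ into the sets

$$A_j=\{x\in\mathcal X:2^{-j-1}<|x-x^*|_\infty\le2^{-j}\}\quad(0\le j<J)$$

and $A_J=\{x\in\mathcal X:|x-x^*|_\infty\le2^{-J}\}$. On $A_j$ we have $w_\eta^2\asymp\eta2^{-jq}$. Each $A_j$ lies in a subcube of $\mathcal X$ of side at most $2^{1-j}$. For $j\ge1$, it contains an open cube of side $2^{-j-1}$.

By Lemma 4(ii), $C(1+\eta^{-p}2^{j(qp-d)})$ points suffice for $A_j$. By Lemma 4(i), every admissible design has at least $c\eta^{-p}2^{j(qp-d)}-1$ points in $A_j$ for $j\ge1$. Since $J=o(\eta^{-p})$, summing gives, as $\eta\to0$,

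$$N(\mathcal X,\eta)\asymp G(\eta):=\begin{cases}\eta^{-p},&q<2\nu,\\ \eta^{-p}\log(e/\eta),&q=2\nu,\\ \eta^{d/q-d/\nu},&q>2\nu.\end{cases}$$

The upper bound holds for all $\eta\le1$. The sum in Lemma 3 is therefore dominated by a geometric series, and $n\asymp G(\epsilon_n)$.

Set $\rho_n=\epsilon_n^{1/\min(q,\nu)}$. Solving for $\epsilon_n$ gives $\rho_n^q\asymp\psi_n$. For large $n$, both $\rho_n^q$ and $\rho_n^\nu$ are at most $\epsilon_n$.

*Step 2: upper bound.* If $q\le\nu$, then (5) gives $r_n\le C\epsilon_n=C\rho_n^q$. If $q>\nu$, use $\sigma_n(x^*)\le\sqrt5\,\epsilon_n$. By Lemma 4(i), some query lies within $C\rho_n$ of $x^*$, so again $r_n\le C\rho_n^q$.

*Step 3: lower bound.* At a large record, write $r_n=\delta\rho_n^q$. Both $\hat x_n$ and $x_{n+1}$ lie within $C\delta^{1/q}\rho_n$ of $x^*$. If $\delta$ is below a fixed constant, these three points lie in a cube $Q\subset\mathcal X$ of side $\rho_n$.

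On $Q$ we have $\Delta\le C\epsilon_n$, so $\sigma_n\le C\epsilon_n$ by Lemma 2(i). Lemma 4(iii) with $z=\hat x_n$ gives $\sigma_n(x_{n+1})\le C\delta^{\gamma/q}\epsilon_n$. Now (5) yields

$$\epsilon_n\le r_n+2\sigma_n(x_{n+1})\le(\delta+C\delta^{\gamma/q})\epsilon_n.$$

Hence $\delta$ is bounded below by a positive constant.

*Step 4: the constant.* Let $\nu>2$ and let $f$ be regular. Then $2p<d$ and $I_f:=\int\Delta^{-p}<\infty$. In this step, $c$ and $C$ depend only on $k$ and $d$.

Partition $\mathcal X$ into dyadic cubes $Q$ of side $h$. Applying Lemma 4(i) in each cube gives

$$\liminf_{\eta\to0}\eta^pN(\mathcal X,\eta)\ge c\sum_Qh^d(\max_Q\Delta)^{-p}.$$

The sum increases to $I_f$ as $h\to0$.

For the reverse bound, fix $j_0$. By Step 1, the sets $A_j$ with $j\ge j_0$ require at most $C_f\eta^{-p}2^{j_0(2p-d)}+O(J)$ points. Cover the rest of $\mathcal X$ by the cubes of side $h$ that meet it. For small $h$, the gap is bounded away from zero on these cubes. By Lemma 4(ii), they require at most

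$$C\eta^{-p}\sum_Qh^d(\min_Q\Delta)^{-p}+Ch^{-d}$$

points. Letting $\eta\to0$, then $h\to0$, then $j_0\to\infty$, we get $\limsup_{\eta\to0}\eta^pN(\mathcal X,\eta)\le CI_f$.

In Lemma 3, the terms with $\eta_j$ above any fixed threshold contribute $O(1)$. Thus $cI_f\le n\epsilon_n^p\le CI_f$ for large $n$. The upper bound in (3) now follows from (5), and the lower bound from Theorem 1. ∎

#### A.3.3 Proof of Theorem 3

By (5) and Theorem 1, it suffices to prove $\log(1/\epsilon_n)\sim L_n$. We use the orthonormal basis of $\mathcal H$ given by Steinwart et al. (2006):

$$e_\alpha(x)=e^{-|x|^2/(2\ell^2)}\frac{x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d.$$

If $\binom{m+d}{d}\sim n$, then $\log m!\sim L_n$ and $m=o(L_n)$.

*Step 1: a lower bound on the score.* Take the least $m$ with $\binom{m+d}d>n$. Some polynomial $\pi$ of degree at most $m$ vanishes at all $n$ queries and has $\max_{\mathcal X}|\pi|=1$. Its monomial coefficients are at most $C^m$ in absolute value, as one sees by expanding it in tensor Chebyshev polynomials.

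Hence $e^{-|x|^2/(2\ell^2)}\pi(x)$ has squared norm at most $C^mm!$. By (1), for any $n$ queries,

$$\max_x\sigma_n^2(x)\ge C^{-m}/m!=e^{-(1+o(1))L_n}.\tag{11}$$

Lemma 2(i) now gives

$$\log(1/\epsilon_n)\le(1+o(1))L_n.\tag{12}$$

By Lemma 2(iii), for large $n$ we have $\epsilon_t\ge2e^{-2L_n}$ whenever $n_1\le t\le n$.

*Step 2: there are $o(n)$ jumps in $[n_1,n)$.* At such a jump, $r_t>\epsilon_t/2\ge e^{-2L_n}$. Also $r_{t+1}\le7r_t/9$ by (5). So there are $O(L_n)$ jumps, which suffices for $d\ge2$.

For $d=1$, consider four successive jumps $t_1<\dots<t_4=t$. Their four queries and $x^*$ lie in an interval of length $O(r_{t_1}^{1/2})$. Functions in the unit ball of $\mathcal H$ have uniformly bounded third derivatives. Interpolation at the first three queries and (1) therefore give $\sigma_t\le Cr_{t_1}^{3/2}$ on this interval. By (4) and (5),

$$r_t-\sigma_t(x^*)\le a_t(x^*)\le\epsilon_t\le r_t-r_{t+1}+2\sigma_t(x_{t+1}).$$

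Thus $r_{t+1}\le Cr_{t_1}^{3/2}$. After a fixed time, every four jumps multiply $\log(1/r)$ by at least $5/4$. So there are $O(\log L_n)$ jumps.

*Step 3: a determinant bound.* For the $M=n-o(n)$ times $t\in[n_1,n)$ that are not jumps, put

$$v_t=k_{x_{t+1}}\big/\sqrt{\epsilon_t+\Delta(x_{t+1})}.$$

Then $\|v_t\|^2\le e^{2L_n}$. By Lemma 2(ii), the squared distance from $v_t$ to the span of its predecessors is at least $\epsilon_t/49$.

Let $V_m$ be the span of $k_{x^*}$ and the $e_\alpha$ with $|\alpha|\le m$. On $\mathcal X$ we have $|\nabla e_\alpha|^2\le C^{|\alpha|}/\alpha!$ for $\alpha\ne0$. Also $\sum_{|\alpha|=l}1/\alpha!=d^l/l!$. Therefore

$$\operatorname{dist}(k_x,V_m)^2\le\sum_{|\alpha|>m}\big(e_\alpha(x)-e_\alpha(x^*)\big)^2\le|x-x^*|^2\,\frac{C^{m+1}}{m!}.$$

Since $\Delta(x)\ge c|x-x^*|^2$, we get $\operatorname{dist}(v_t,V_m)^2\le C^{m+1}/m!$.

By (6), $\lambda_j\le nC^{m+1}/m!$ whenever $j>1+\binom{m+d}d$. Thus $\lambda_j\le ne^{-(1-o(1))L_j}$ for $j\ge3$, where $o(1)$ refers to $j\to\infty$ and does not depend on $n$. The two largest eigenvalues are at most $ne^{2L_n}$.

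Take logarithms in the determinant identity (6). We have $\sum_{j\le n}L_j\asymp nL_n$, which dominates the error terms $O(n\log n+L_n)$. Restoring the jumps, for which $\log(1/\epsilon_t)\ge-\log2$, gives

$$\sum_{t=n_1}^{n-1}\log(1/\epsilon_t)\ge\sum_{t\le n}L_t-o(nL_n).\tag{13}$$

*Step 4: from the sum to the last term.* Suppose $\log(1/\epsilon_n)\le(1-\theta)L_n$ for infinitely many $n$, with $0<\theta<1$. For these $n$, (12) and Lemma 2(iii) bound the left side of (13) by

$$\sum_{t\le n}\min\{L_t,(1-\theta)L_n\}+o(nL_n).$$

A fixed positive fraction of the times $t\le n$ have $L_t\ge(1-\theta/2)L_n$. This contradicts (13), and the theorem follows. ∎

For the minimax comparison in Section 3.2, run any deterministic algorithm on the zero function. By (1) and (11), some function in the unit ball gives the same observations and has regret at least $e^{-(1/2+o(1))L_n}$. Conversely, the design that NRFSA produces on one fixed regular objective has $\max\sigma_n\le C\sqrt{\epsilon_n}$. For any objective in the unit ball, querying this design and then the minimizer of the interpolant gives regret at most $2\max\sigma_n\le e^{-(1/2-o(1))L_n}$.

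#### A.3.4 Proof of Theorem 4

Write $\theta=n^{-\nu/d}$. All constants here depend only on $k$ and $d$.

*Upper bound.* We first recall why few queries have a large posterior standard deviation (compare Wenzel et al., 2023; Vazquez & Petit, 2026). Take any $M$ of the vectors $k_{x_{t+1}}$. Lemma 4(ii) and (6), with $m=\lfloor j/2\rfloor$, give $\lambda_j\le CMj^{-1-2\nu/d}$. Multiplying these bounds shows that the geometric mean of the corresponding $\sigma_t(x_{t+1})$ is at most $CM^{-\nu/d}$.

Thus, for a suitable $C_1$, at most $n/4$ times $t<n$ have $\sigma_t(x_{t+1})>C_1\theta$. Since $\sum_t\zeta_t^2\le B^2$, at most $B^2$ times have $\zeta_t>1$. For large $n$, at least $n/2$ times in $[n_0,n)$ remain. At each of them, (5) with $K=2+B^2/4$ gives

$$r_{t+1}\le(1-1/K)\,r_t+2C_1\theta.$$

The regret never increases and starts at no more than $2B$. Hence $r_n\le2C_1K\theta+2B(1-1/K)^{n/2}$, which is at most $CB^2\theta$ for large $n$.

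*Lower bound.* We raise one region slightly so that NRFSA samples it sparsely, and then hide a well there. Fix disjoint closed cubes $Q_0,Q_1\subset\mathcal X$ and a smooth $\chi\ge0$ that equals $0$ on $Q_0$ and $1$ on $Q_1$. For a constant $b>0$, run NRFSA on $f_0=b^2\theta\chi$. For large $n$, $\|f_0\|\le1/2$, so we may take $n_1=n_0$.

On $Q_0$, Lemma 2(i) gives $\sigma_n\le\sqrt5\,\epsilon_n$. So $\epsilon_n\ge c\theta$ by Lemma 4(i). On $Q_1$ we have $w_\eta^2\ge\eta b^2\theta$, and Lemma 4(ii) gives

$$N(Q_1,\eta)\le C\big(1+(\eta b^2\theta)^{-d/(2\nu)}\big).$$

By Lemma 3, the number $M$ of queries in $Q_1$ satisfies, for large $n$,

$$M+1\le n_0+C\log n+Cb^{-d/\nu}n\le C'b^{-d/\nu}n.$$

By Lemma 4(i) and (1), there are $x\in Q_1$ and $g$ with $\|g\|\le1$ such that $g$ vanishes at all $n$ queries and $g(x)\ge c_0b\theta$. The constant $c_0$ does not depend on $b$.

The objective $f=f_0-Bg/2$ has norm at most $B$ and produces the same first $n$ queries. All its observed values are nonnegative, so

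$$r_n\ge-f(x)\ge(c_0Bb/2-b^2)\,\theta.$$

Choosing $b=c_0B/4$ gives $r_n\ge c_0^2B^2\theta/16$. ∎

### A.4 Proof of Proposition 1

(a) Since $\mathcal H$ embeds continuously in $C^2(\mathcal X)$, the regular objectives form an open set. It contains $-k_x$ for interior $x$. The Gaussian measure has full support, so this set has positive probability.

For distinct $x_1,\dots,x_n$, a suitable polynomial times a Gaussian belongs to $\mathcal H$, vanishes at all these points, and has $\partial_1g(x_n)\ne0$. So the functional $g\mapsto\partial_1g(x_n)$ is linearly independent of the $n$ evaluations.

Conditioning a Gaussian measure on sequentially chosen evaluations gives the same law as conditioning at fixed locations (Bect et al., 2019). Given the first $n$ observations, $\partial_1f(x_n)$ is therefore Gaussian, and its variance is positive because the covariance operator is injective. Almost surely, then, no query is a critical point of $f$. The minimizer of a regular objective is a critical point.

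(b) We remove exact hits one at a time. Suppose $x_n$ is the first query equal to the current minimizer. Compose the objective with a smooth diffeomorphism that moves $x_n$ and is the identity outside a small interior ball containing no earlier query. The first $n$ queries are unchanged, and none of them is the new minimizer.

Repeat at the next hit, if there is one. Choose the successive diffeomorphisms so close to the identity that their compositions converge in $C^\infty$ to a diffeomorphism. Require also that, after each stage, the total future movement of the minimizer is less than half its distance from the queries already fixed.

Composition with a smooth diffeomorphism preserves the Sobolev space and the growth order. Each query and its value are fixed after finitely many stages, and the limiting minimizer differs from every query. ∎
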